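\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{Def}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\IND}[1]{\mathbb{I}\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\pow}{\mathrm{pow}}
\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\fdp}{\mathrm{FDP}}

\begin{document}

\title{The Price of Distribution-free Multiple Testing\\ under a Symmetric Null}
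\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much power must be given up to control the false discovery rate at level $q$ when the null distribution is only known to be symmetric about 0. In the two-groups model with $n$ tests and $m\ge1$ expected signals, no distribution-free procedure makes a discovery with probability above $eqm$. In a sparse location model with any fixed symmetric unimodal noise density and $m\gg\log n$ equal positive effects, this is the only obstacle to full power: a distribution-free procedure can have power tending to 1 if and only if an oracle can and $\liminf eqm\ge1$. For unimodal noise with super-exponential tails, as $q\to0$ and $m\to\infty$ with $m=o(n)$, the best distribution-free power is asymptotically $\pi\min(1,eqm\pi)$, where $\pi$ is the oracle power. Under the coin-flip assumption of knockoffs, these results hold with 2 in place of $e$. We also show how to make the Benjamini--Hochberg (BH) procedure, run with a guessed null, distribution-free in the two-groups model. When the guess is right, the alternative is stochastically larger than the null, and $q\to0$, the result retains an explicit fraction of the BH power, and this fraction is optimal in the worst case. The fraction lost is equivalent to $1/(e\sqrt{x\log x})$ for large $x$, where $x$ is $q$ times the number of BH discoveries. Finally, for $q<1/4$ we give a uniform improvement of the Barber--Cand\`es filter that needs only $\lceil1/(2q)\rceil$ discoveries.
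\end{abstract}

\section{Introduction}

A screening study produces thousands of test statistics, and their null distribution is seldom known as far into the tail as a multiplicity correction requires. One response is to assume only that the null is symmetric about 0, and to let the negative statistics stand in for the false positives. The knockoff filter \citep{BC15} and target--decoy competition \citep{He15} control the false discovery rate (FDR) in this way. We call the rule they share the BC procedure.

\citet{AC17} asked whether anything is lost by doing so. In sparse location models with asymptotically generalized Gaussian noise, they showed that the BC procedure reaches the same first-order boundary as the BH procedure \citep{BH95}, which knows the null. \citet{RRJW20} refined this to rates, and \citet{ACR24} found the sharp boundary for a known null. The lower bounds in these papers apply to procedures that know the null, so they cannot measure the cost of not knowing it. There is a cost, at least for the BC procedure. At level $q$ it makes either no discovery or at least $1/q$ of them, and in the simulations of \citet{AC17} it falls well behind BH with 31 signals at $q=0.05$. How much of this loss is due to the procedure, and how much must every distribution-free procedure pay?

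Our contribution has three parts. First, we bound the power of all distribution-free procedures, and we give a procedure that attains the bound in a broad class of models without knowing the noise or the signal. Second, we compute the worst-case efficiency of distribution-free testing relative to BH at small FDR levels, with no assumption on the shape of the null beyond symmetry and continuity. Third, we enlarge the BC rejection set, at no cost in FDR, so as to reach the smallest number of discoveries that the knockoff assumption permits.

\subsection{Validity and power}

We observe $X_1,\dots,X_n$, almost surely nonzero and distinct in absolute value. The set $\F\subset[n]$ indexes the false nulls, or signals. A procedure returns a set $\R\subset[n]$. It may be randomized, and it need not be of threshold type. With the convention $0/0=0$, let
\[
\fdp=\frac{|\R\setminus\F|}{|\R|},\qquad \fdr=\E(\fdp),\qquad \pow=\E\,\frac{|\R\cap\F|}{|\F|}.
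\]
Symmetry is commonly formalized in two ways.
\begin{itemize}
\item {\em The two-groups model $\cT$.} Independently for each $i$, with probability $\eps$ we have $i\in\F$ and $X_i\sim G$, and otherwise $i\notin\F$ and $X_i\sim\Psi$. Here $\eps$ is arbitrary, $\Psi$ and $G$ are continuous distributions, and $\Psi$ is symmetric about 0. We write $m=n\eps$ and $\bar\Psi(t)=\Psi([t,\infty))$.
\item {\em The sign model $\cS$.} Given $\F$, $(|X_i|:i\in[n])$ and $(X_i:i\in\F)$, the signs of the null statistics are independent fair coins. Knockoff statistics have this property, as do independent statistics with symmetric nulls. In particular $\cT\subset\cS$.
\end{itemize}
Let $q\in(0,1/2)$. A procedure is {\em valid} in $\cM\in\{\cS,\cT\}$ if $\fdr\le q$ under every law in $\cM$. This is what we mean by distribution-free. An {\em oracle procedure} may depend on the true law and needs $\fdr\le q$ under that law only. Throughout,
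\[
c=2\ \text{ if }\cM=\cS,\qquad c=e\ \text{ if }\cM=\cT.
\]
In asymptotic statements, power is computed along a sequence of two-groups laws, the level $q$ may depend on $n$, and
\begin{equation}\label{sparse}
n\to\infty,\qquad m\to\infty,\qquad \eps\to0.
\end{equation}

\subsection{The normal model}

Take $\Psi=\mathcal N(0,1)$ and $G=\mathcal N(\mu,1)$, and let $\Phi$ be the standard normal distribution function. Our general results specialize as follows.

\begin{cor}\label{cor:normal}
Assume \eqref{sparse}, $q\to0$ and $qm\to x\in[0,\infty]$. Let $\mu=\sqrt{2\log(n/(qm))}+b$ with $b\in\bbR$ fixed, and put $\pi=\Phi(b)$. The best limiting power of an oracle procedure is $\pi$. The best limiting power of a procedure valid in $\cM$ is
\[
\pi\min(1,cx\pi).
\]
The power of the BC procedure tends to $\pi$ if $x\pi>1$ and to $0$ if $x\pi<1$.
\end{cor}

Knowing the null is therefore useful exactly when fewer than about $1/(cq)$ signals are discoverable. Between $1/(cq)$ and $1/q$, the BC procedure finds nothing while another distribution-free procedure does as well as the oracle.

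\begin{rem}
\citet{AC17} work with $m=n^{1-\beta}$ and $q=n^{-o(1)}$, so that $x=\infty$. The guarantee of \citet{RRJW20} for the BC procedure requires $qm\gtrsim\log(1/q)$. The profile $\Phi(b)$ for a known null is due to \citet{ACR24}, who consider the sum of the two error rates.
\end{rem}

\subsection{Other distributions}

If we only ask for power tending to 1, no tail condition is needed.

\begin{cor}\label{cor:unimodal}
Let $\Psi$ have a fixed symmetric density that is nonincreasing on $(0,\infty)$, and let $G$ be its shift by $\mu=\mu_n>0$. Assume \eqref{sparse} and $m/\log n\to\infty$. Some sequence of procedures valid in $\cM$ has power tending to 1 if and only if some sequence of oracle procedures does and $\liminf cqm\ge1$.
\end{cor}

This covers heavy tails, for which thresholding is inefficient \citep{ACY21}. With Cauchy noise, a half-line starting at $\mu$ contains on the order of $n/\mu$ nulls, while a bounded window around $\mu$ contains on the order of $n/\mu^2$.

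Outside location models, we ask for the worst-case efficiency relative to the procedure that knows the null, as \citet{HL56} did for rank tests. Suppose that $q\to0$ and that BH makes about $x/q$ discoveries. Theorem~\ref{thm:eff} shows that, in $\cT$ and over alternatives stochastically larger than the null, this efficiency is an explicit function $\eff(x)$ with
\[
\eff(x)=xe^{1-x}\ \text{ for }x\le1/e,\qquad 1-\eff(x)\sim\frac1{e\sqrt{x\log x}}\ \text{ as }x\to\infty.
\]
It is attained by running BH with a guessed null and then deciding, from the negative statistics, whether to keep the result. The guess must be right for the power guarantee. It plays no role in the FDR guarantee.

\subsection{Earlier work on few discoveries and unknown nulls}

\citet{RK23} proved that, when $1/q$ is an integer, the constant $+1$ in the BC rule cannot be lowered in any way that changes its output. Published ways around the $1/q$ threshold use more than the signs, such as several knockoff copies \citep{GZ19} or a Gaussian linear model \citep{LFL22}. Randomization has also been used to enlarge rejection sets \citep{XR23}. Recent work under symmetric nulls concerns the local and boundary FDR \citep{XFISW26,XW26,Sol26}.

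The closest impossibility results are those of \citet{RV22}, for a Gaussian null with unknown mean and variance, and of \citet{MR22}, who find the order of the number of negative controls needed to mimic BH. Like them, we compare two laws that produce similar data but disagree about which hypotheses are null.

The closest precedent for the constant $e$ is in prediction. \citet{Vovk25} showed that a conformal $p$-value can be reduced by a factor of up to $e$ when the data are i.i.d.\ and not merely exchangeable. For integer $s$, the numbers $\kappa_\nu(s)/(\nu+1)$ of Section~\ref{sec:BH} are his binary $p$-values. We use them to control the FDR of a data-dependent rejection region and prove that they are optimal for this purpose.

\subsection{Content}

Section~\ref{sec:limits} gives the bounds that apply to all procedures. Section~\ref{sec:BH} makes BH distribution-free and determines the worst-case efficiency. Section~\ref{sec:scan} attains the bounds of Section~\ref{sec:limits} without a guess of the null. Section~\ref{sec:BC} improves the BC procedure. Section~\ref{sec:num} gives some numerical values, and Section~\ref{sec:proofs} contains the proofs.

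\section{Limits for all procedures}\label{sec:limits}

\subsection{A finite-sample bound}

A symmetric null may put a little mass where the signals lie. With constant probability, a null then hides among the signals and nothing on the negative side reveals it. This gives the following bound, whatever the signal strength.

\begin{thm}\label{thm:finite}
A procedure valid in $\cS$ satisfies $\P(\R\ne\emptyset)\le2q\,\E(|\F|\vee1)$ under every law in $\cS$. A procedure valid in $\cT$ satisfies $\P(\R\ne\emptyset)\le eqm$ under every law in $\cT$ with $m\ge1$.
\end{thm}

\subsection{Separated models}

We next consider models in which a fraction $\pi$ of the signals lies in an interval almost free of nulls, while the other signals are swamped by nulls.

\begin{Def}\label{def:sep}
Let $\pi\in(0,1]$. A sequence of two-groups laws satisfying \eqref{sparse}, where $\Psi$ and $G$ have densities $\psi$ and $g$, is {\em $\pi$-separated} at level $q$ if there are intervals $I\subset(0,\infty)$, Borel sets $D\supset I$ and numbers $\omega\to\infty$, all depending on $n$, such that
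\begin{enumerate}
\item[(i)] $G(I)\to\pi$ and $G(D)\to\pi$;
\item[(ii)] $\P(-X_1\in I)=o(q\eps)$;
\item[(iii)] $\psi\ge\omega q\eps g$ outside $D$;
\item[(iv)] $\log\big(1+n\P(|X_1|>\sup I)\big)=o(m)$.
\end{enumerate}
\end{Def}

Condition (iv) is needed only to locate $I$ from the data. It holds if $I$ is a half-line or if $m/\log n\to\infty$.

Call a density $\psi$ {\em unimodal} if it is symmetric and nonincreasing on $(0,\infty)$. Call it {\em light-tailed} if it is unimodal, bounded and positive, and $\bar\Psi(t+\delta)/\bar\Psi(t)\to0$ as $t\to\infty$ for each $\delta>0$. Generalized Gaussian densities with exponent $\gamma>1$ are light-tailed.

\begin{prp}\label{prp:examples}
Assume \eqref{sparse}, with $\psi$ not depending on $n$.
\begin{enumerate}
\item[(a)] Let $\psi$ be light-tailed, and let $G$ be the convolution of $\Psi$ with any distribution on $(0,\infty)$, which may depend on $n$. Define $t_n$ by $\bar\Psi(t_n)=q\eps$. If $G([t_n,\infty))\to\pi>0$, the sequence is $\pi$-separated.
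\item[(b)] Let $\psi$ be unimodal, let $G$ be the shift of $\Psi$ by $\mu_n>0$, and let $m/\log n\to\infty$. If some oracle procedures have power tending to 1, the sequence is $1$-separated.
\end{enumerate}
\end{prp}

\begin{thm}\label{thm:upper}
Consider a $\pi$-separated sequence with $q\to0$ and $qm\to x\in[0,\infty]$. The best limiting power of an oracle procedure is $\pi$. Procedures valid in $\cM$ satisfy
\[
\limsup\pow\le\pi\min(1,cx\pi).
\]
\end{thm}

\section{The performance of the audited BH method}\label{sec:BH}

\subsection{The audit}

Call a rejection region $A\subset(0,\infty)$ {\em stable} in either of two cases: $A$ is deterministic; or $A=[\tau,\infty)$, where $\tau$ is a function of $(X_1\vee0,\dots,X_n\vee0)$ that does not change when a coordinate $X_i\ge\tau$ is increased. The last requirement is essentially the monotonicity property in \citep{AC17}.

For example, run BH at level $q$ with the $p$-values $\bar\Psi_0(X_i)$, where the guess $\Psi_0$ is continuous and symmetric. If it makes $\iota$ rejections, it has the stable region given by
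\begin{equation}\label{tauBH}
\tau=\inf\{t:\bar\Psi_0(t)\le q(\iota\vee1)/n\}.
\end{equation}

For real $s\ge0$ and integers $j,\nu\ge0$, define
\[
\chi_s(j)=\min\{1,(s-j)_+\},\qquad
\kappa_\nu(s)=\max_{0\le p\le1}\ (\nu+1)\,p\;\E\chi_s(\Bin(\nu,p)).
\]
For integer $s$, $\chi_s(j)=\IND{j<s}$. Let $s_\nu(y)$ be the largest $s\in[0,\nu+1]$ with $\kappa_\nu(s)\le y$.

\begin{Def}
Given a stable region $A$, let
\[
N^+=\#\{i:X_i\in A\},\qquad N^-=\#\{i:-X_i\in A\},\qquad \nu=\#\{i:X_i<0\}.
\]
The {\em audit} of $A$ passes with probability $\chi_{s_\nu(qN^+)}(N^-)$. If it passes, we reject $\{i:X_i\in A\}$. Otherwise we reject nothing.
\end{Def}

\begin{thm}\label{thm:audit}
For every $n$, the audit of any stable region is valid in $\cT$. In particular, the audited BH procedure is valid in $\cT$ whether or not $\Psi_0=\Psi$.
\end{thm}

\subsection{The worst-case efficiency}

Let
\[
H_s(\lambda)=\E\chi_s(\Poi(\lambda)),\qquad \kappa(s)=\max_{\lambda\ge0}\lambda H_s(\lambda).
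\]
The function $\kappa$ is a continuous increasing bijection of $[0,\infty)$. Let $s(x)$ be its inverse, and define
\[
\eff(x)=H_{s(x)}(x),\qquad \eff(\infty)=1.
\]

\begin{thm}\label{thm:eff}
Let $q\to0$.
\begin{enumerate}
\item[(a)] Consider two-groups laws satisfying \eqref{sparse} in which $\Psi=\Psi_0$, $G$ is stochastically at least as large as $\Psi$, and $q|\R_{\rm BH}|\to x\in(0,\infty]$ in probability. The audited BH procedure returns $\R_{\rm BH}$ with probability at least $\eff(x)-o(1)$, and its power is at least $\eff(x)\,\pow(\R_{\rm BH})-o(1)$.
\item[(b)] Let $x\in(0,\infty)$ and $qn\to\infty$. For every continuous symmetric $\Psi$, there is a sequence as in (a) along which BH has power tending to 1, while all procedures valid in $\cT$ satisfy $\limsup\pow\le\eff(x)$.
\item[(c)] We have $\eff(x)=xe^{1-x}$ for $x\le1/e$, and $1-\eff(x)\sim1/(e\sqrt{x\log x})$ as $x\to\infty$.
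\end{enumerate}
\end{thm}

The BH procedure and its audited version use the same level $q$. The bound in (b) also applies to procedures designed with knowledge of $(\eps,\Psi,G)$, so the loss comes from the requirement of validity alone.

\section{The performance of the scan method}\label{sec:scan}

We now dispense with the guess $\Psi_0$ and learn a region from a pilot sample. We first need a version of the audit for the sign model.

\begin{Def}
Fix a set of pilot indices, possibly empty. A {\em candidate set} $C$ is a set of non-pilot indices computed from $|X_1|,\dots,|X_n|$ and the pilot signs. Let $N^+$ and $N^-$ count the positive and negative statistics in $C$. The {\em sign audit} rejects the positive members of $C$
\begin{itemize}
\item if $q|C|\ge1$ and $1+N^-\le qN^+$;
\item with probability $\min(1,2q|C|)$, if $q|C|<1$ and $N^-=0$.
\end{itemize}
Otherwise it rejects nothing.
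\end{Def}

The {\em scan procedure} has one parameter $\eta\in(0,1/6)$ and three steps.
\begin{enumerate}
\item Take the first $\lceil\eta n\rceil$ statistics as the pilot and rank them by decreasing absolute value. For a block $J=\{i,\dots,j\}$ of ranks containing $N(J)$ negative statistics, let
\[
\mathrm{score}(J)=|J|-\frac{16}{q}N(J)-8\log i.
\]
Let $\hat J$ be a block of maximal score.
\item Remove $\lfloor\eta|\hat J|\rfloor$ ranks from each end of $\hat J$. Let $\hat A$ be the smallest closed interval containing the absolute values that remain.
\item Use the non-pilot statistics only. If $\cM=\cT$, audit the region $\hat A$. If $\cM=\cS$, apply the sign audit to those with $|X_i|\in\hat A$.
\end{enumerate}
Scanning over intervals follows \citet{ACY21}, where the null is known. Choosing a hypothesis on one part of the data and testing it on the other goes back at least to \citet{Cox75}.

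\begin{thm}\label{thm:scan}
For every $n$, the scan procedure is valid in $\cM$. Along any $\pi$-separated sequence with $qm\to x\in[0,\infty]$, whether or not $q\to0$, it satisfies
\[
\liminf\pow\ge(1-6\eta)\,\pi\min(1,cx\pi).
\]
\end{thm}

One value of $\eta$ serves all separated sequences. Along a given sequence, the factor $1-6\eta$ disappears if $\eta\to0$ slowly enough. Theorems~\ref{thm:upper} and~\ref{thm:scan} thus identify the power envelope.

\begin{cor}\label{cor:light}
In the setting of Proposition~\ref{prp:examples}(a), let $q\to0$ and $qm\to x\in[0,\infty]$. The best limiting power of a procedure valid in $\cM$ is $\pi\min(1,cx\pi)$. The power of the BC procedure tends to $\pi$ if $x\pi>1$ and to $0$ if $x\pi<1$.
\end{cor}

\begin{rem}
We do not determine the envelope of an individual model that is not separated, such as the double-exponential model at intermediate power. There, Theorem~\ref{thm:finite} bounds it from above and Theorem~\ref{thm:eff}(a) bounds it from below in $\cT$.
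\end{rem}

\section{An improvement of the BC method}\label{sec:BC}

Rank all $n$ statistics by decreasing absolute value, and let $N_k^+$ and $N_k^-$ count the positive and negative ones among the first $k$. The BC procedure rejects the positive statistics among the first
\[
\hat k=\max\{k:1+N_k^-\le qN_k^+\},\qquad \max\emptyset=0.
\]
Consider the event
\[
B=\big\{N_k^-\vee1>q(N_k^++1)\ \text{ for all }k\in[n]\big\}.
\]
On $B$, the BC procedure rejects nothing, and this would remain so if any one sign were changed. We show that its FDR is at most $q\P(B^c)$, which leaves $q\P(B)$ unused. The {\em extended BC procedure} applies the sign audit to a candidate set $C$ if $B$ occurs, and returns the BC rejections otherwise.

\begin{thm}\label{thm:BC}
For every $n$ and every candidate set, the extended BC procedure is valid in $\cS$ and its rejection set contains that of the BC procedure. Moreover:
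\begin{enumerate}
\item[(a)] Let $q<1/4$ and $n\ge K=\lceil1/(2q)\rceil$. If there is no pilot and $C$ indexes the $K$ largest absolute values, the procedure is not randomized and is a strict improvement.
\item[(b)] If $C$ is the candidate set of the scan procedure, then in the setting of Corollary~\ref{cor:light} with $x\pi\ne1$ we have $\liminf\pow\ge(1-6\eta)\pi\min(1,2x\pi)$.
\end{enumerate}
\end{thm}

This applies to any knockoff statistics. By Theorem~\ref{thm:finite}, no procedure valid in $\cS$ can be sure to make a discovery with fewer than $1/(2q)$ signals. There is no conflict with \citet{RK23}, because the extension does not come from lowering the $+1$. Indeed, changing a sign from negative to positive can destroy $B$ and remove rejections.

\section{Numerical values}\label{sec:num}

The values in this section are computed from the formulas, without simulation. In the table, the second row is the value of $qN^+$ that the BC inequality requires in order to tolerate $N^-$ negative statistics. The third row is the value $\kappa(N^-+1)$ above which the audit passes with certainty when $\nu$ is large; compare \citet{Vovk25}. The BC inequality may be tried at every threshold, whereas the audit is applied to one region.

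\begin{center}
\begin{tabular}{l|ccccc}
$N^-$ & 0 & 1 & 2 & 3 & 4\\ \hline
BC inequality & 1 & 2 & 3 & 4 & 5\\
audit, $x=\kappa(N^-+1)$ & 0.368 & 0.840 & 1.371 & 1.942 & 2.544\\
$\eff(x)$ & 0.69 & 0.79 & 0.84 & 0.87 & 0.89
\end{tabular}
\end{center}

Next let $q=0.05$, and suppose that there are 12 signals, all positive and larger than every null in absolute value. The BC procedure essentially needs the first eight null signs to be positive, and it makes a discovery with probability below $0.004$. The event $B$ fails with probability at most $9/256+10^{-5}$. So the procedure of Theorem~\ref{thm:BC}(a) finds ten signals with probability above $0.96$.

\section{Proofs}\label{sec:proofs}

We write $V=|\R\setminus\F|$, and ``w.h.p.'' means with probability tending to 1. Under \eqref{sparse}, $|\F|/m\to1$ in probability. In a two-groups law with densities, the conditional probability $\ell(X_i)$ that $i$ is null, given the data, satisfies
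\begin{equation}\label{odds}
\frac{\ell}{1-\ell}=\frac{(1-\eps)\psi}{\eps g}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:finite}}

For a Borel set $D$, let $M_D=\#\{i\in\F:X_i\in D\}$ and $S_D=\#\{i\in\F\cap\R:X_i\in D\}$.

\begin{lem}\label{lem:hide}
A procedure valid in $\cS$ satisfies the first inequality below under every law in $\cS$. A procedure valid in $\cT$ satisfies the second under every law in $\cT$ with $mG(D)\ge1$.
\[
\E\,\frac{V+S_D/M_D}{|\R|}\le2q,\qquad\qquad \E\,\frac{V+S_D/(mG(D))}{|\R|}\le eq.
\]
\end{lem}

\begin{proof}
For the first inequality, draw the data and $\F$. If $M_D>0$, pick $j$ uniformly among the signals in $D$, remove $j$ from $\F$, and multiply $X_j$ by an independent fair sign. Given $j$, the absolute values, and the original $\F$ and $(X_i:i\in\F)$, the signs of the new set of nulls are independent fair coins. So the new law is in $\cS$. With probability $1/2$ the data are unchanged, and then the number of false rejections is $V+\IND{j\in\R}$. Averaging over $j$ and using validity under the new law gives the claim.

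For the second, let $G_D=G(\cdot\mid D)$ and let $G_D^-$ be its reflection about 0. Relabel each signal in $D$ as a null with probability $1/(mG(D))$. Then replace each coordinate, with probability $1/(n+1)$, by a null drawn from $G_D^-$. All these choices are independent. The coordinates remain i.i.d., and the null part of their law is
\[
\frac n{n+1}(1-\eps)\Psi+\frac1{n+1}\big(G_D+G_D^-\big),
\]
which is symmetric. So the new law is in $\cT$. With probability $(n/(n+1))^n\ge1/e$ nothing is replaced. The data are then unchanged, and the number of false rejections has conditional mean $V+S_D/(mG(D))$.
\end{proof}

Take $D=\bbR$, so that $|\R|=V+S_D$. If $m\ge1$, the second ratio in the lemma is at least $\IND{\R\ne\emptyset}/m$, which proves the claim for $\cT$. A law in $\cS$ remains in $\cS$ after conditioning on $|\F|=k$. For $k\ge1$ the same argument gives $\P(\R\ne\emptyset\mid|\F|=k)\le2qk$. For $k=0$ this probability is the FDR, which is at most $q$. \qed

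\subsection{Proof of Proposition~\ref{prp:examples}}

\paragraph{Part (a).} Since $t_n\to\infty$, we can let $\delta\to0$ so slowly that $\bar\Psi(t_n+\delta)=o(q\eps)$ and $\bar\Psi(t_n-\delta)/(q\eps)\to\infty$. Take $I=(t_n+\delta,\infty)$ and $D=\{y:|y|>t_n-\delta\}$. We have $g\le\sup\psi$, and $G$ is stochastically larger than $\Psi$. Hence
\[
G(D\setminus I)\le2\delta\sup\psi+\bar\Psi(t_n-\delta)\to0,\qquad \P(-X_1\in I)\le\bar\Psi(t_n+\delta),
\]
which give (i) and (ii). Outside $D$, unimodality gives $\psi\ge\{\bar\Psi(t_n-\delta)-\bar\Psi(t_n)\}/\delta\gg q\eps$. As $g$ is bounded, (iii) follows. Condition (iv) is trivial.

\paragraph{Part (b).} Consider the given oracle procedures, and let $E=\{|\R|\le8m\}$. If $E$ fails and $|\F|\le2m$, then $\fdp\ge3/4$. Since $q<1/2$, this shows that $\P(E)\ge1/3-o(1)$.

Put $r(y)=\psi(\mu+y)/(q\eps)$. Fix $L>0$ and let $w=\min(r/\psi,L)$ where $\psi>0$. Conditioning on the data and using \eqref{odds},
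\[
q\ge\frac1{8m}\E\Big[\mathbb I_E\sum_{i\in\R}\ell(X_i)\Big]\ge\frac{(1-\eps)q}{8}\,\E\Big[\mathbb I_E\,\frac1m\sum_{i\in\R\cap\F}w(X_i-\mu)\Big].
\]
The power tends to 1 and $w$ is bounded, so the last average is $\int\min(r,L\psi)+o_\P(1)$. Therefore
\begin{equation}\label{trunc}
\limsup_n\int\min(r,L\psi)\le24\qquad\text{for every }L>0.
\end{equation}

Let $h_\infty\in(0,\infty]$ be the right endpoint of the support of $\psi$, and fix $h\in(0,h_\infty)$. We claim that $\mu>h$ eventually and that $r(-h)\to0$.
\begin{itemize}
\item {\bf Case $h_\infty<\infty$.} Suppose that $\mu\le h_\infty+h$ along a subsequence. For each $y\in(-h_\infty,-h)$, the point $\mu+y$ stays in a compact subset of $(-h_\infty,h_\infty)$, so $r(y)\to\infty$. By Fatou's lemma, \eqref{trunc} gives $L\bar\Psi(h)\le24$ for all $L$, which is impossible. So eventually $\mu-h>h_\infty$ and $r(-h)=0$.
\item {\bf Case $h_\infty=\infty$.} The same argument rules out a bounded subsequence, so $\mu\to\infty$. Fix $h'>h$. For large $n$, we have $r\ge r(-h)$ and $\psi\ge\psi(h')>0$ on $[-h',-h]$. Letting $L\to\infty$ in \eqref{trunc} gives $\limsup r(-h)\le24/(h'-h)$. Now let $h'\to\infty$.
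\end{itemize}

Let $I=(\mu-h,\mu+h)$. Since $g(-y)=\psi(y+\mu)\le\psi(y)$ for $y>0$,
\[
\P(-X_1\in I)\le\Psi(I)\le2h\,r(-h)\,q\eps=o(q\eps).
\]
This remains true if $h\uparrow h_\infty$ slowly enough, and then $G(I)\to1$. Take $D=\bbR$. Condition (iii) is vacuous, and (iv) follows from $m/\log n\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

The procedure that rejects $\{i:X_i\in I\}$ has power tending to $\pi$. Its FDR is at most $\P(1\notin\F\mid X_1\in I)$, which is $o(q)$ by (i), (ii) and the symmetry of $\Psi$.

Now take any oracle procedure, and let $S'$ count the rejected signals outside $D$. By \eqref{odds} and (iii), $\ell\ge(1-\eps)\omega q(1-\ell)$ outside $D$. Conditioning on the data gives
\[
\E\frac{S'}{|\R|}\le\frac1{(1-\eps)\omega q}\,\E\frac V{|\R|}\le\frac1{(1-\eps)\omega}\to0.
\]
Also $\E(V/|\R|)\le q\to0$. Since $|\R|=V+S'+S_D$ and $S_D\le M_D=(\pi+o_\P(1))m$, it follows that
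\begin{equation}\label{size}
|\R|\le(\pi+o_\P(1))m,\qquad \P(\R\ne\emptyset)=\E\frac{S_D}{|\R|}+o(1).
\end{equation}
The first relation gives $\pow\le\pi\P(\R\ne\emptyset)+o(1)$. This proves the claim for oracles and settles the case $x=\infty$.

Let $x<\infty$, and let the procedure be valid in $\cM$. For fixed $\delta>0$, we have $M_D\le(\pi+\delta)m$ w.h.p., and $1\le mG(D)\le(\pi+\delta)m$ eventually. Lemma~\ref{lem:hide} then gives $\E(S_D/|\R|)\le cq(\pi+\delta)m+o(1)$. By \eqref{size}, $\limsup\P(\R\ne\emptyset)\le cx\pi$. \qed

\subsection{Proof of Theorem~\ref{thm:audit}}

Let $\theta=\P(X_1<0)$. If $\theta=0$ there are no nulls, so assume $\theta>0$. Fix $i$ and hold the other coordinates fixed. By stability, $A$ is the same for all values of $X_i$ such that $X_i\in A$. Call this set $A_i$, with $A_i=\emptyset$ if there is no such value. Define
\[
N^+_{(i)}=1+\#\{j\ne i:X_j\in A_i\},\qquad N^-_{(i)}=\#\{j\ne i:-X_j\in A_i\},\qquad \nu_i=\#\{j\ne i:X_j<0\}.
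\]
These equal $N^+$, $N^-$ and $\nu$ when $X_i\in A$. Let $\theta p_i$ be the mass that the law of $X_1$ gives to $-A_i$. By symmetry, $(1-\eps)\Psi(A_i)\le\theta p_i$. Integrating out coordinate $i$, its contribution to the FDR is at most
\[
\E\Big[\frac{\theta p_i}{N^+_{(i)}}\,\chi_{s_i}\big(N^-_{(i)}\big)\Big],\qquad s_i=s_{\nu_i}\big(qN^+_{(i)}\big).
\]
Condition on $(X_j\vee0:j\ne i)$. This fixes $A_i$, $p_i$, $N^+_{(i)}$, $\nu_i$ and $s_i$, and leaves $N^-_{(i)}\sim\Bin(\nu_i,p_i)$. The contribution is therefore at most
\[
\E\,\frac{\theta\,\kappa_{\nu_i}(s_i)}{(\nu_i+1)N^+_{(i)}}\le q\theta\,\E\frac1{\nu_i+1}=\frac qn\big(1-(1-\theta)^n\big),
\]
because $\nu_i\sim\Bin(n-1,\theta)$. Sum over $i$. \qed

\medskip
We record some properties of the audit. With $Y\sim\Bin(\nu+1,p)$,
\begin{equation}\label{sizebias}
\kappa_\nu(s)=\max_p\,\E[Y\chi_s(Y-1)].
\end{equation}
For integer $s$ this is $\max_p\E[Y\IND{Y\le s}]\le s$. For $s\le1$ it is $s(1+1/\nu)^{-\nu}$. Hence:
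\begin{equation}\label{pass}
\begin{gathered}
\text{if }1+N^-\le qN^+,\text{ the audit passes;}\\
\text{if }N^-=0,\text{ it passes with probability }\min\{1,(1+1/\nu)^\nu qN^+\}.
\end{gathered}
\end{equation}
Also $\kappa_\nu(s)\to\kappa(s)$ as $\nu\to\infty$. Indeed, with $\lambda=(\nu+1)p$, the expectation in \eqref{sizebias} tends to $\lambda H_s(\lambda)$ uniformly for bounded $\lambda$. It is at most $(s+1)\P(Y\le s+1)$, which is uniformly small for large $\lambda$.

\subsection{Proof of Theorem~\ref{thm:eff}}

\paragraph{Part (a).} Let $y=q|\R_{\rm BH}|$. Condition on $(X_i\vee0:i\in[n])$ and on which of the positive statistics are signals. Then $N^-\sim\Bin(\nu,p)$, where $\theta p$ is the mass that the law of $X_1$ gives to $(-\infty,-\tau]$. By the stochastic ordering and \eqref{tauBH}, $\theta p\le\bar\Psi(\tau)=y/n$ w.h.p. Since $\theta\ge(1-\eps)/2$ and $\nu\sim\Bin(n,\theta)$,
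\[
\nu p\le y\big(1+O_\P(n^{-1/2})\big).
\]
It suffices to show that the conditional probability of passing is at least $\eff(x)-o_\P(1)$. Both claims then follow, because the conditioning fixes $|\R_{\rm BH}\cap\F|$ and $|\F|/m\to1$.

If $x<\infty$, then $s_\nu(y)\to s(x)$ in probability, since $\kappa_\nu\to\kappa$ and $\kappa$ is strictly increasing. As $\chi_s(j)$ is nonincreasing in $j$, the Poisson limit theorem gives the lower bound $H_{s(x)}(x)-o_\P(1)$.

If $x=\infty$, fix $L>0$. We claim that $\kappa_\nu(s)\le s-L\sqrt s$ for all large integers $s\le\nu/2$. In \eqref{sizebias}, the bound is clear when $\E Y\le s-L\sqrt s$. Otherwise $\P(Y>s)$ is at least its value at $\E Y=s-L\sqrt s$. By the Berry--Esseen theorem, that value is at least some $\delta(L)>0$, so $\E[Y\IND{Y\le s}]\le(1-\delta(L))s$. This proves the claim.

Since $y\le qn=o(n)$, w.h.p.\ the claim applies to $s=\lfloor y+L\sqrt y\rfloor$ and gives $s_\nu(y)\ge s$. The conditional mean and variance of $N^-$ are at most $y+o_\P(\sqrt y)$. By Chebyshev's inequality, the audit fails with conditional probability at most $L^{-2}+o_\P(1)$. Let $L\to\infty$.

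\paragraph{Part (b).} Put $m=x/q$, so that \eqref{sparse} holds. Choose $t>0$ with $n\bar\Psi(t)=x(1-m^{-1/4})$, and let $G$ be $\Psi$ conditioned on $[t,\infty)$. W.h.p.\ $|\F|\ge m(1-m^{-1/4})$. All signals then have $p$-values at most $q|\F|/n$, and BH rejects them all. Its FDP tends to 0, so $q|\R_{\rm BH}|\to x$ in probability.

Let $s=s(x)$, and let $\lambda$ attain $\kappa(s)$. Then $\lambda H_s(\lambda)=x$, so $a=\lambda-x>0$. Relabel each signal as a null with probability $a/m$. Then replace each coordinate, with probability $a/(n+a)$, by a null drawn from the reflection $G^-$ of $G$. The null part of the new law $\P'$ is
\[
\frac n{n+a}(1-\eps)\Psi+\frac a{n+a}(G+G^-),
\]
so $\P'\in\cT$. Under $\P'$, a statistic below $t$ is surely null, and a statistic in $[t,\infty)$ is null with conditional probability
\[
\frac{(1-\eps)n\bar\Psi(t)+a}{(1-\eps)n\bar\Psi(t)+m}=\frac{\lambda+o(1)}m.
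\]
Every nonempty rejection set has at least this conditional expected FDP. A valid procedure therefore satisfies
\[
\P'(\R\ne\emptyset)\le x/\lambda+o(1)=H_s(\lambda)+o(1).
\]

The likelihood ratio between the two laws of $X_1$ is constant on $(-\infty,-t]$ and constant on its complement. So $Z=\#\{i:X_i\le-t\}$ is sufficient for the pair, and $f_n(j)=\P(\R\ne\emptyset\mid Z=j)$ is the same under both laws. The law of $Z$ tends in total variation to $\Poi(x)$ under $\P$ and to $\Poi(\lambda)$ under $\P'$. Any pointwise subsequential limit $f$ of $f_n$ thus satisfies $\E f(\Poi(\lambda))\le\E\chi_s(\Poi(\lambda))$.

The likelihood ratio of $\Poi(x)$ to $\Poi(\lambda)$ is decreasing. By the Neyman--Pearson lemma,
\[
\E f(\Poi(x))\le\E\chi_s(\Poi(x))=\eff(x).
\]
Hence $\limsup\pow\le\limsup\P(\R\ne\emptyset)\le\eff(x)$.

\paragraph{Part (c).} For $s\le1$ we have $H_s(\lambda)=se^{-\lambda}$ and $\kappa(s)=s/e$, which gives the first formula.

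Now let $s\to\infty$, $x=\kappa(s)$ and $T=1-H_s$. Write $s=v+u$ with $v$ an integer and $0\le u<1$. With $Y\sim\Poi(\lambda)$,
\[
T(\lambda)=(1-u)\P(Y\ge v)+u\P(Y\ge v+1),\qquad T'(\lambda)=(1-u)\P(Y=v-1)+u\P(Y=v).
\]
Parameterize $\lambda=s-z\sqrt s$, and let $\phi$ be the standard normal density. Cram\'er's moderate deviation theorem and Stirling's formula give
\begin{equation}\label{moddev}
T(\lambda)\sim\phi(z)/z,\qquad T'(\lambda)\sim\phi(z)/\sqrt s,\qquad\text{if }z\to\infty\text{ and }z\le2\log s.
\end{equation}

Let $\lambda_*$ attain $\kappa(s)$, and let $z_*$ and $z_x$ correspond to $\lambda_*$ and $x$. Evaluating $\lambda H_s(\lambda)$ at $z=\log s$ shows that $x\ge s-\sqrt s\log s-o(1)$. Since $\lambda_*>x$, we get $z_*<z_x\le2\log s$. On the other hand, $\lambda H_s(\lambda)\le(s+1)\P(Y\le s+1)$, and this probability stays away from 1 if $z$ is bounded above. So $z_*\to\infty$ and $x\sim s$.

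The first-order condition is $\lambda_*T'(\lambda_*)=1-T(\lambda_*)$. By \eqref{moddev}, $\sqrt s\,\phi(z_*)\to1$. Hence $z_*\sim\sqrt{\log s}$ and $T(\lambda_*)\sim1/(z_*\sqrt s)$. It follows that
\[
\lambda_*-x=\lambda_*T(\lambda_*)\sim\sqrt s/z_*,\qquad\text{that is,}\qquad z_x=z_*+\frac{1+o(1)}{z_*}.
\]
Using \eqref{moddev} again, $1-\eff(x)=T(x)\sim e^{-1}T(\lambda_*)\sim1/(e\sqrt{x\log x})$. \qed

\subsection{Proof of Theorem~\ref{thm:scan}}\label{sec:proof-scan}

\paragraph{Validity.} For $\cT$, condition on the pilot and apply Theorem~\ref{thm:audit}.

For $\cS$, we treat an arbitrary candidate set $C$. Condition on $\F$, the absolute values, the signals and the pilot signs. Then $C$ is fixed. Let it contain $a$ nulls, of which $V^+$ are positive and $V^-$ are negative. The FDP of the sign audit, averaged over its randomization, is at most
\begin{equation}\label{W}
W=\begin{cases}qV^+/(1+V^-),&q|C|\ge1,\\ 2qa\,\IND{V^-=0},&q|C|<1.\end{cases}
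\end{equation}
The conditional mean of $W$ is $q(1-2^{-a})$ in the first case and $2qa2^{-a}$ in the second. Both are at most $q$.

\paragraph{The score.} For the power bound we may assume $x>0$. Let $m'=\lceil\eta n\rceil\eps\sim\eta m$. For a pilot block $J=\{i,\dots,j\}$, let $V(J)$, $N_0(J)$ and $S(J)$ count its nulls, its negative nulls and its positive signals.

Condition on $\F$ and the absolute values. Since $e^{1/2}(1+e^{-2/q})/2<1$, the process $\exp\{V(J)/2-2N_0(J)/q\}$ is a supermartingale in $j$. By Ville's inequality, it ever exceeds $ui^2$ with probability at most $1/(ui^2)$. Summing over $i$ and using $N_0\le N$, we get $2V(J)-8N(J)/q\le8\log i+O_\P(1)$ uniformly in $J$. As $|J|\le S(J)+V(J)+N(J)$,
\[
\mathrm{score}(J)\le S(J)-V(J)-\frac7qN(J)+O_\P(1)\qquad\text{uniformly in }J.
\]

Consider the block of pilot statistics with absolute value in $I$. Its size is at least $(\pi-o_\P(1))m'$ by (i). It has $o_\P(qm)$ negative members by (ii). The logarithm of its first rank is $o_\P(m)$ by (iv) and Jensen's inequality. Comparing $\hat J$ with this block gives
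\begin{equation}\label{best}
S(\hat J)-V(\hat J)-\frac7qN(\hat J)\ge(\pi-o_\P(1))m'.
\end{equation}
Since $S(\hat J)\le(1+o_\P(1))m'$, we have in particular $N(\hat J)\le qm$ w.h.p.

\paragraph{Localization.} Let $\hat I$ be the smallest closed interval containing the absolute values in $\hat J$. Fix $k$, and cut $\bbR$ into $k$ intervals, called cells, of $G$-mass $1/k$ each. If a cell $Q\subset(0,\infty)$ is disjoint from $I$, then $G(Q\setminus D)\ge1/k-o(1)$ by (i). By (iii),
\[
\Psi(-Q)=\Psi(Q)\ge\omega q\eps\,(1/k-o(1)).
\]
The number of pilot statistics in $-Q$ is thus binomial with mean much larger than $qm$. As $qm$ is bounded away from 0, it exceeds $qm$ w.h.p. If $Q\subset\hat I$, all these statistics would be counted in $N(\hat J)$. So w.h.p.\ $\hat I\setminus I$ contains no cell. Being a union of at most two intervals, it then has $G$-mass at most $4/k$. Hence $G(\hat I\setminus I)=o_\P(1)$.

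By the Dvoretzky--Kiefer--Wolfowitz inequality, the number of pilot signals in an interval $Q$ is $(G(Q)+o_\P(1))m'$, uniformly in $Q$. So $S(\hat J)\le(\pi+o_\P(1))m'$. By \eqref{best}, $V(\hat J)$ and $N(\hat J)$ are $o_\P(m)$, and $|\hat J|=(\pi+o_\P(1))m'$. Moreover, only $o_\P(m)$ members of $\hat J$ have absolute value outside $I$. Because $I$ is an interval, they lie at the two ends of $\hat J$, and w.h.p.\ Step 2 removes them. Therefore
\[
\hat A\subset I\ \text{ w.h.p.},\qquad G(\hat A)=(1-2\eta)\pi+o_\P(1).
\]

\paragraph{The last step.} Let $\pi'=(1-\eta)(1-2\eta)\pi$. Among the non-pilot statistics, $\hat A$ contains $(\pi'+o_\P(1))m$ signals, and $N^-=o_\P(qm)$ by (ii). If $x=\infty$, then $1+N^-\le qN^+$ w.h.p., and either audit passes. If $x<\infty$, then $N^-=0$ w.h.p. By \eqref{pass} with $\nu\to\infty$, or by the definition of the sign audit, the probability of passing is at least $\min(1,cx\pi')-o(1)$. In both cases
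\[
\liminf\pow\ge\pi'\min(1,cx\pi')\ge(1-3\eta)^2\pi\min(1,cx\pi),
\]
and $(1-3\eta)^2\ge1-6\eta$. \qed

\subsection{Proofs of the corollaries}

In Corollary~\ref{cor:light}, the envelope follows from Proposition~\ref{prp:examples}(a) and Theorems~\ref{thm:upper} and~\ref{thm:scan}, with $\eta\to0$ slowly. Consider the BC procedure, and let $I$ be the half-line in the proof of that proposition. If $x\pi>1$, then (i) and (ii) show that the BC inequality holds w.h.p.\ at $k=\#\{i:|X_i|\in I\}$. The power is then at least $\pi-o(1)$, and by Theorem~\ref{thm:upper} it tends to $\pi$. If $x\pi<1$, then \eqref{size} gives $|\R|<1/q$ w.h.p., which for the BC procedure means $\R=\emptyset$.

Corollary~\ref{cor:normal} is the normal case, where $t_n=\sqrt{2\log(n/(qm))}+o(1)$ and so $G([t_n,\infty))\to\Phi(b)$.

In Corollary~\ref{cor:unimodal}, a valid procedure is an oracle procedure, and Theorem~\ref{thm:finite} gives $\pow\le cq(m+1)$. This proves necessity. For sufficiency, the sequence is $1$-separated by Proposition~\ref{prp:examples}(b). Applying Theorem~\ref{thm:scan} along subsequences on which $qm$ converges in $[0,\infty]$, we get $\liminf\pow\ge1-6\eta$ for each fixed $\eta$. Let $\eta\to0$ slowly. \qed

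\subsection{Proof of Theorem~\ref{thm:BC}}

On $B$ we have $1+N_k^->qN_k^+$ for all $k$, so the BC procedure rejects nothing. This proves the inclusion.

\paragraph{The FDR of the BC procedure.} We follow the leave-one-out argument of \citet{BCS20}, keeping track of when its bound vanishes. Condition on $\F$, the absolute values and the signals. Index the statistics by rank, with signs $\xi_1,\dots,\xi_n$. Let $k_i$ be the value of $\hat k$ when $\xi_i$ is set to $+1$, and let
\[
d_i=1+\#\{j\le k_i:j\ne i,\ \xi_j=-1\}.
\]
Neither depends on $\xi_i$. By the definition of $\hat k$ and the symmetry of each null sign,
\[
\E(\fdp_{\rm BC})\le q\,\E\sum_{i\notin\F}\frac{\IND{\xi_i=+1,\ i\le k_i}}{d_i}=q\,\E\sum_{i\notin\F}\frac{\IND{\xi_i=-1,\ i\le k_i}}{d_i}.
\]

Let $k_*=\max\{k:N_k^-\le q(N_k^++1)\}$. If $\xi_i=-1$ is changed to $+1$, the BC inequality at any $k\ge i$ reads $N_k^-\le q(N_k^++1)$ in terms of the original signs. So each nonzero term of the last sum has $k_i=k_*$ and $d_i=N^-_{k_*}$, and there are at most $N^-_{k_*}$ such terms. The sum is therefore at most 1. If it is nonzero, then $1\le N^-_{k_*}\le q(N^+_{k_*}+1)$, so $B$ fails. Removing the conditioning, $\fdr_{\rm BC}\le q\P(B^c)$.

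\paragraph{The extension.} Condition also on the pilot signs. As functions of the remaining null signs, $W$ in \eqref{W} is nondecreasing and $\mathbb I_B$ is nonincreasing. The inequality of \citet{Harris60} states that a nondecreasing and a nonincreasing function of independent variables have nonpositive covariance. Since the conditional mean of $W$ is at most $q$, we get $\E(W\mathbb I_B)\le q\P(B)$. The FDR of the extended procedure is thus at most $q\P(B^c)+q\P(B)=q$.

\paragraph{Part (a).} As $q<1/4$, we have $2qK\ge1$ and $q(K+1)<1$. The first inequality shows that no randomization is used. By the second, $B$ holds when the first $K$ signs are positive and all others are negative. The extended procedure then makes $K$ rejections and the BC procedure makes none.

\paragraph{Part (b).} The case $x=0$ is trivial, and the case $x\pi>1$ follows from Corollary~\ref{cor:light}. Let $0<x\pi<1$. By Theorem~\ref{thm:scan}, it suffices to show that $\P(B)\to1$.

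Since $n\bar\Psi(t_n)\to x$ and $\psi$ is light-tailed, there is $u=t_n-o(1)$ with $n\bar\Psi(u)\to\infty$ and $n\bar\Psi(u)=o(m)$. Then $k_0=\#\{i:|X_i|>u\}=(\pi+o_\P(1))m$. For $k\le k_0$ we have $q(N_k^++1)\le x\pi+o_\P(1)$, which is below 1 w.h.p.

Let $V_k$ be the number of nulls among the first $k$ ranks. We have $V_{k_0}\to\infty$ in probability, and the null signs are independent of $\F$ and the absolute values. By the strong law of large numbers, w.h.p.\ $N_k^-\ge V_k/3$ for all $k\ge k_0$. On the other hand,
\[
q(N_k^++1)\le q(|\F|+1)+qV_k=O_\P(1)+qV_k.
\]
Since $q\to0$, w.h.p.\ this is less than $V_k/3$ for all $k\ge k_0$. So $B$ holds w.h.p. \qed

\end{document}
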